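\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Concentration inequalities at the exact large deviation rate: from the Ewens-Pitman model to nonlinear urns and stochastic recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bercu and Favaro deduced from an explicit generating function that the upper tail of the number of blocks in the Ewens-Pitman model is bounded, for every $n$, by a power of $n$ times $e^{-nI}$, where $I$ is the large deviation rate. We show that such inequalities do not depend on solvability. We consider non-degenerate urn schemes with finitely many moves, whose probabilities are, up to a relative error $O(1/n)$, products of an affine factor, which may vanish, and a positive Lipschitz factor. For these schemes, the probability that the trajectory stays in an arbitrary tube is at most a power of $n$ times $e^{-S}$, where $S$ is the least action in the tube enlarged by a bounded number of lattice steps. This yields concentration inequalities at the exact rate for the number of blocks of a given size in the Ewens-Pitman model, as asked by Bercu and Favaro, and in non-exchangeable restaurants with eventually affine weights. For positive $C^2$ urn functions, the bound on point probabilities is attained up to a power of $n$. For constant-step stochastic recursions in $\dR^m$ with bounded increments and Lipschitz coefficients, we prove that the Freidlin-Wentzell upper bound for exponential moments of Lipschitz functions of the endpoint holds for every $n$ with the optimal prefactor $n^{m/2}$, without any ellipticity assumption. The proofs rest on a weighted $\ell^2$ inequality for non-reversible chains.
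\end{abstract}

\section{Introduction}

The Ewens-Pitman model \cite{Pit95,Pit06}, with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$, describes the tables of the Chinese restaurant process. The first customer opens a table. Suppose that $n$ customers occupy $K_n$ tables, of which $K_{r,n}$ have size $r$. The next customer opens a new table with probability proportional to $\theta+\alpha K_n$, and joins a given table of size $r$ with probability proportional to $w_r=r-\alpha$.

Counting how many times each kind of move has been made leads to a Markov chain of the following type. Let $d\geq2$ and $\dN=\{0,1,\ldots\}$, and let $e_1,\ldots,e_d$ be the canonical basis of $\dR^d$. An \emph{urn scheme} is a Markov chain $(N_n)$ on $\dN^d$ such that $N_0=0$ and
\begin{equation}\label{URN}
\dP(N_{n+1}=x+e_i\mid N_n=x)=p_i(x),\qquad \sum_{i=1}^d p_i(x)=1.
\end{equation}
P\'olya urns with finitely many replacement rules, the nonlinear urns of Hill, Lane and Sudderth \cite{HLS80}, and the counts of small degrees in preferential attachment trees can all be written in this way. We set $|y|=\sum_i|y_i|$ and $\Delta=\{y\in\dR_+^d:|y|=1\}$. Distances in $\dR^d$ refer to $|\cdot|$, while $\|\cdot\|$ is the Euclidean norm. For a function $I$ and a set $A$, we write $I(A)=\inf_A I$.

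\subsection{Background}

Feng and Hoppe \cite{FH98} proved that $(K_n/n)$ satisfies a large deviation principle whose rate function is given, for $x\geq 0$, by
$$
I_\alpha(x)=\sup_{t>0}\Big\{xt+\log\big(1-(1-e^{-t})^{1/\alpha}\big)\Big\}.
$$
Bercu and Favaro \cite{BF25} expressed the moment-generating function of $K_n$ through the Mittag-Leffler function, and they obtained a bound at this rate for every $n$.

\begin{thm}[Bercu and Favaro]\label{T-BF}
In the Ewens-Pitman model, there are explicit constants $C$ and $\kappa$ such that $\dP(K_n\geq nx)\leq Cn^{\kappa}\exp(-nI_\alpha(x))$ for all $x\in(0,1)$ and $n\geq1$.
\end{thm}

They asked for similar inequalities for $K_{r,n}$, whose large deviation principle is due to Favaro and Feng \cite{FF15}, and for functionals involving both $K_n$ and $K_{r,n}$. Peng and Zhou \cite{PZ25} have since found the exact asymptotics of $\dP(K_n\geq nx)$.

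For independent steps, inequalities like Theorem \ref{T-BF} are provided by Chernoff's bound and the method of types \cite[Chapter 2]{DZ98}. For reinforced processes, those that we know of rely on a generating function that can be computed, as in \cite{BF25} and in the work of Bercu, Bonnefont and Richou \cite{BBR24} on descents of permutations. Two kinds of results are available more widely. Large deviation principles are known for leaves and degrees in random trees \cite{BMS09,CS13}, for linear urns with positive replacement kernel \cite{BW22}, and for nonlinear urns with a scalar state \cite{Fra17,Fra25}. They leave an unspecified factor $e^{o(n)}$. Exponential bounds are also known for restaurants and nonlinear urns \cite{OPR18,SYM24}, but they do not involve the exact rate.

The obstacle is that the minimal action is in general not smooth. If it is smoothed at scale $R$ in order to build an exponential supermartingale, then step $j$ loses $1/R$ through curvature and $R/j$ through the variation of the transition probabilities. The best choice of $R$ leaves a prefactor $\exp(C\sqrt n)$, which corresponds to the classical rate of Crandall and Lions \cite{CL84}. For Brownian noise and uniformly convex Hamiltonians, the analogous square-root error was recently replaced by a logarithmic one by Chaintron and Daudin \cite{CD25a,CD25b} and by Cirant and Goffi \cite{CG25}.

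\subsection{Our contribution}

We show that the prefactor is polynomial for a large class of urn schemes, even for events that constrain the whole trajectory. A trajectory is \emph{admissible} if each of its steps has positive probability, and a state is \emph{accessible} if it lies on an admissible trajectory. We call the scheme \eqref{URN} \emph{regular} if there are linear forms $\ell_i$ on $\dR^d$, real numbers $c_i$, positive Lipschitz functions $h_i$ on $\Delta$, and a constant $L$, with the following properties.
\begin{itemize}
\item[(A1)] For every $i$ and every accessible $x\neq0$,
$$
p_i(x)=\frac{\ell_i(x)+c_i}{|x|}\,h_i\Big(\frac{x}{|x|}\Big)\,e^{\varepsilon_i(x)}\qquad\text{with}\qquad|\varepsilon_i(x)|\leq\frac{L}{|x|}.
$$
\item[(A2)] The functions $\pi_i=\ell_ih_i$ add up to one on $D=\{y\in\Delta:\ell_i(y)\geq0\text{ for all }i\}$.
\item[(A3)] There is an infinite admissible trajectory $(x_n^*)$ such that $x_n^*/n$ converges to a point $v$ of $D^+=\{y\in\Delta:y_i>0\text{ and }\ell_i(y)>0\text{ for all }i\}$.
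\end{itemize}
The affine factor allows the transition probabilities to vanish, as they do in the Ewens-Pitman model. Condition (A3) is a non-degeneracy assumption: all the moves can be used with positive frequency. We extend $\pi=(\pi_1,\ldots,\pi_d)$ by $\pi(ty)=\pi(y)$ for $t>0$ and $y\in D$.

Let $\Gamma_T$ be the set of absolutely continuous paths $\gamma:[0,T]\to\dR^d$ such that $\gamma(0)=0$, $\dot\gamma\in\Delta$ almost everywhere, and $\gamma(t)/t\in D$ for $t>0$. With $H(q\mid\pi)=\sum_iq_i\log(q_i/\pi_i)$, the action of $\gamma\in\Gamma_T$ and the rate function are
$$
\cA(\gamma)=\int_0^TH\big(\dot\gamma(t)\mid\pi(\gamma(t))\big)\,dt,\qquad I(y)=\inf\{\cA(\gamma):\gamma\in\Gamma_1,\ \gamma(1)=y\}.
$$
By scaling, $nI(y)$ is the infimum of the action over the paths of $\Gamma_n$ that end at $ny$. Our main result is the following.

\begin{thm}\label{T-TUBE}
For every regular urn scheme, there are constants $C$ and $\kappa$ such that, for all $n\geq1$ and all subsets $B_1,\ldots,B_n$ of $\dR^d$,
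$$
\dP\big(N_j\in B_j\text{ for }1\leq j\leq n\big)\leq Cn^{\kappa}e^{-S},
$$
where
$$
S=\inf\big\{\cA(\gamma):\gamma\in\Gamma_n,\ \dist(\gamma(j),B_j)\leq C\text{ for }1\leq j\leq n\big\}.
$$
\end{thm}

The sets $B_j$ are arbitrary, and the enlargement is $C/n$ on the scale of large deviations. It cannot be removed in general. Indeed, for Friedman's urn, where $d=2$ and $p_1(x)=(x_2+1)/(|x|+2)$, one has $\dP(N_n=ne_1)>0$ while $I(e_1)=+\infty$. It can be removed for the convex sets of the next theorem.

\begin{thm}\label{T-CI}
For every regular urn scheme, $(N_n/n)$ satisfies a large deviation principle with good rate function $I$. If $A\subset\dR^d$ is convex and its interior meets $D$, then $n^{-1}\log\dP(N_n/n\in A)$ converges to $-I(A)$, and there is a constant $C_A$ such that, for all $n\geq1$,
\begin{equation}\label{CI}
\dP\Big(\frac{N_n}{n}\in A\Big)\leq C_A\,n^{\kappa}\exp(-nI(A)).
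\end{equation}
The exponent $\kappa$ is that of Theorem \ref{T-TUBE}, so it does not depend on $A$.
\end{thm}

We apply this to a \emph{weighted restaurant}, in which $\alpha>0$, $\theta>-\alpha$, and $(w_s)_{s\geq1}$ is any positive sequence that is affine, with positive slope, for large $s$. The Ewens-Pitman model is one example, but in general the partition is not exchangeable. Let $P_r$ be the polytope of all $(k,k_1,\ldots,k_r)\in\dR_+^{r+1}$ such that
$$
\sum_{s=1}^rk_s\leq k\qquad\text{and}\qquad\sum_{s=1}^rsk_s+(r+1)\Big(k-\sum_{s=1}^rk_s\Big)\leq1.
$$

\begin{cor}\label{C-EP}
Consider a weighted restaurant and let $r\geq1$. Then $V_n=(K_n,K_{1,n},\ldots,K_{r,n})/n$ satisfies a large deviation principle with a good rate function $I^{(r)}$. There is an exponent $\kappa$ such that, for every convex set $A$ whose interior meets $P_r$, some constant $C_A$, and all $n\geq1$,
$$
\dP(V_n\in A)\leq C_A\,n^{\kappa}\exp\big(-nI^{(r)}(A)\big).
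$$
This covers the events $\{K_n\geq nx\}$ for $0<x<1$ and $\{K_{r,n}\geq nx\}$ for $0<x<1/r$.
\end{cor}

In the Ewens-Pitman model, the contraction principle identifies the rates of these two events with those of \cite{FH98} and \cite{FF15}. Hence Corollary \ref{C-EP} answers the question of \cite{BF25}, although we do not compute the constants.

We call an urn scheme \emph{positive} if $p_i(0)>0$ and $p_i(x)=\pi_i(x/|x|)e^{O(1/|x|)}$ for $x\neq0$, where $\pi:\Delta\to\Delta$ is Lipschitz with positive coordinates. Such a scheme is regular, with $\ell_i(y)=y_1+\cdots+y_d$ and $c_i=0$. In this case no restriction on the event is needed, and we obtain a method of types.

\begin{thm}\label{T-TYPES}
For every positive urn scheme, there are constants $C$ and $\kappa$ such that, for all $n\geq1$ and all $k\in\dN^d$ with $|k|=n$,
\begin{equation}\label{TYPESUP}
\dP(N_n=k)\leq Cn^{\kappa}\exp(-nI(k/n)).
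\end{equation}
If $\pi$ is of class $C^2$, the constants can be chosen so that also
\begin{equation}\label{TYPESLOW}
\dP(N_n=k)\geq C^{-1}n^{-\kappa}\exp(-nI(k/n)).
\end{equation}
\end{thm}

The closest earlier statement is \cite[Theorem B]{Fra25}, which gives point probabilities up to a uniform factor $e^{o(n)}$ for continuous positive urn functions of a scalar state.

Our last result shows that the lattice is not essential. Let $(E,\mu)$ be a probability space. Let $\sigma:\dR^m\times E\to\dR^m$ and $\rho:\dR^m\times E\to(0,\infty)$ be measurable, and suppose that $\mu_x(dz)=\rho(x,z)\mu(dz)$ is a probability measure for every $x$. For $n\geq1$, consider the recursion
\begin{equation}\label{REC}
X_0=x_0,\qquad X_{j+1}=X_j+\frac1n\,\sigma(X_j,Z_{j+1}),
\end{equation}
where the law of $Z_{j+1}$ given the past is $\mu_{X_j}$. Let $\Lambda(x,\lambda)=\log\int e^{\langle\lambda,\sigma(x,z)\rangle}\mu_x(dz)$, and let $\Lambda^*(x,\cdot)$ be the Legendre transform of $\Lambda(x,\cdot)$. The Freidlin-Wentzell cost of reaching $y$, see \cite{AR77} and \cite[Chapter 6]{DE97}, is the following infimum over absolutely continuous paths:
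$$
J(y)=\inf\Big\{\int_0^1\Lambda^*(\gamma(t),\dot\gamma(t))\,dt:\gamma(0)=x_0,\ \gamma(1)=y\Big\}.
$$

\begin{thm}\label{T-REC}
Assume that $\|\sigma\|\leq1$, and that $\sigma(\cdot,z)$ and $\log\rho(\cdot,z)$ are $L$-Lipschitz for every $z$. There is a constant $c$, depending only on $m$ and $L$, such that for all $n\geq1$ and every $M$-Lipschitz function $F:\dR^m\to\dR$,
\begin{equation}\label{LAPLACE}
\dE\big[\exp(nF(X_n))\big]\leq e^{c(1+M)}\,n^{m/2}\exp\Big(n\sup_{y}\{F(y)-J(y)\}\Big).
\end{equation}
The exponent $m/2$ cannot be lowered, even for independent steps.
\end{thm}

For instance, if $\min(J,a)$ is $M$-Lipschitz for some $a>0$, then Markov's inequality gives $\dP(X_n\in A)\leq e^{c(1+M)}n^{m/2}e^{-nJ(A)}$ for every Borel set $A$ with $J(A)\leq a$. The exponent $m/2$ is the one found for Brownian noise in \cite{CD25a}. Here the noise may be discrete, singular or degenerate, $\Lambda$ need not be uniformly convex, and no semiconcavity is assumed.

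The idea of the proofs is to replace the supermartingale, which is an $\ell^1$ estimate, by an $\ell^2$ estimate. Exponentially weighted $\ell^2$ bounds go back to Gaffney \cite{Gaf59} and Davies \cite{Dav93}, in a reversible setting. An urn scheme never returns to a state, and its Hamiltonian is not quadratic. We split the increment of the averaged action along a step into two halves, which are charged to the state that is left and to the state that is entered. The Hamilton-Jacobi inequality then says that the outgoing charge $a$ and the incoming charge $b$ of a state satisfy $a+b\leq1$. The inequality $4ab\leq1$ closes the estimate, with no curvature term.

\subsection{Organization of the paper}

Section \ref{sec2} contains the weighted $\ell^2$ inequality, and the averaging kernel that is needed for general steps. Theorem \ref{T-TUBE} is proved in Section \ref{sec3}, and Theorem \ref{T-CI} and its corollary in Section \ref{sec4}. Sections \ref{sec5} and \ref{sec6} are devoted to Theorems \ref{T-TYPES} and \ref{T-REC}. Some open questions are collected in Section \ref{sec7}.

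\section{On a weighted $\ell^2$ inequality}\label{sec2}

\subsection{The case of unit steps}

In this subsection the urn scheme is arbitrary. Let $\Omega\subset\dR^d$ be open and let $\pi:\Omega\to(0,\infty)^d$ be continuous. We call $\psi:\Omega\to\dR$ a \emph{subsolution} if
\begin{equation}\label{SUB}
\psi(y+sq)\leq\psi(y)+\int_0^sH\big(q\mid\pi(y+tq)\big)\,dt
\end{equation}
whenever $q\in\Delta$, $s>0$ and the segment $[y,y+sq]$ lies in $\Omega$. Fix $o\in\dR^d$. For $x\in\dN^d$, let $Q_x=x+o+[0,1]^d$, and denote by $\bar\psi(x)$ the average of $\psi$ over $Q_x$.

\begin{lem}\label{L-KEY}
Let $n\geq1$, and let $\cX\subset\dN^d$ contain $0$ and satisfy $Q_x\subset\Omega$ for all $x\in\cX$. Suppose that $\delta_0,\ldots,\delta_{n-1}$ are real numbers such that
\begin{equation}\label{DOM}
p_i(x)\leq e^{\delta_{|x|}}\pi_i(y)\qquad\text{whenever }x,x+e_i\in\cX,\ |x|<n,\ y\in Q_x\cup Q_{x+e_i}.
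\end{equation}
Then every subsolution $\psi$ satisfies
\begin{equation}\label{KEY}
\sum_{k\in\cX,\,|k|=n}\Big(\dP\big(N_1,\ldots,N_n\in\cX,\ N_n=k\big)\,e^{\bar\psi(k)-\bar\psi(0)}\Big)^2\leq4\exp\Big(2\sum_{j=0}^{n-1}\delta_j\Big).
\end{equation}
\end{lem}

\begin{proof}
Consider a closed box contained in $\Omega$, and let $M$ be an upper bound for the functions $-\log\pi_i$ on it. By \eqref{SUB} with $q=e_i$, the function $\psi(y)-M\sum_iy_i$ is non-increasing in each coordinate on the box. Functions that are monotone in this sense are Lebesgue measurable and differentiable almost everywhere \cite{CC87}. Hence $\psi$ has these two properties, and it is locally bounded. At a point of differentiability, \eqref{SUB} gives $\langle\nabla\psi,q\rangle\leq H(q\mid\pi)$ for all $q\in\Delta$. Set $g_i=\pi_i\exp(\partial_i\psi)$. Taking $q$ proportional to $(g_i)$, we get
\begin{equation}\label{HJ}
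\sum_{i=1}^dg_i\leq1\qquad\text{almost everywhere in }\Omega.
\end{equation}
For $x\in\cX$, define
$$
a_i(x)=\int_{[0,1]^d}u_i\,g_i(x+o+u)\,du,\qquad b_i(x)=\int_{[0,1]^d}(1-u_i)\,g_i(x+o+u)\,du,
$$
and let $a=\sum_ia_i$ and $b=\sum_ib_i$. It follows from \eqref{HJ} that
\begin{equation}\label{AB}
a(x)+b(x)\leq1,\qquad\text{and hence}\qquad4a(x)b(x)\leq1.
\end{equation}

Let $x,x+e_i\in\cX$ with $|x|=j<n$. A non-increasing function $f$ on $[0,1]$ satisfies $f(1)-f(0)\leq\int_0^1f'$. Therefore $\psi(y+e_i)-\psi(y)\leq\int_0^1\partial_i\psi(y+se_i)\,ds$ for $y\in Q_x$. Averaging over $y$ gives
$$
\bar\psi(x+e_i)-\bar\psi(x)\leq\int_{[0,1]^d}u_i\,\partial_i\psi(x+o+u)\,du+\int_{[0,1]^d}(1-u_i)\,\partial_i\psi(x+e_i+o+u)\,du.
$$
By \eqref{DOM}, we have $\log p_i(x)+\partial_i\psi\leq\delta_j+\log g_i$ on both cubes. Since $2u_i$ and $2(1-u_i)$ are probability densities on $[0,1]^d$, Jensen's inequality yields
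\begin{equation}\label{STEP}
p_i(x)\,e^{\bar\psi(x+e_i)-\bar\psi(x)}\leq2e^{\delta_j}\sqrt{a_i(x)\,b_i(x+e_i)}.
\end{equation}

Now give arbitrary non-negative values to $f(k)$, for $k\in\cX$ with $|k|=n$. For $x\in\cX$ with $|x|<n$, define $f(x)$ by the backward recursion
$$
f(x)=\sum_{i:\,x+e_i\in\cX}p_i(x)\,e^{\bar\psi(x+e_i)-\bar\psi(x)}f(x+e_i).
$$
If $|x|=j$, then \eqref{STEP} and the Cauchy-Schwarz inequality give
\begin{equation}\label{CS}
f(x)^2\leq4e^{2\delta_j}a(x)\sum_{i:\,x+e_i\in\cX}b_i(x+e_i)f(x+e_i)^2.
\end{equation}
Let $E_j=\sum_{x\in\cX,\,|x|=j}b(x)f(x)^2$. Multiplying \eqref{CS} by $b(x)$, using \eqref{AB} and summing over $x$, we obtain $E_j\leq e^{2\delta_j}E_{j+1}$. Moreover, $f(0)^2\leq4e^{2\delta_0}E_1$ by \eqref{CS}, and $E_n\leq\sum_kf(k)^2$. Consequently,
$$
\Big(\sum_k\dP\big(N_1,\ldots,N_n\in\cX,\ N_n=k\big)e^{\bar\psi(k)-\bar\psi(0)}f(k)\Big)^2=f(0)^2\leq4e^{2\sum_j\delta_j}\sum_kf(k)^2.
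$$
As the values $f(k)$ are arbitrary, \eqref{KEY} follows.
\end{proof}

\subsection{The case of arbitrary bounded steps}

The unit cube is adapted to the steps $e_1,\ldots,e_d$ only. The next lemma provides a single averaging kernel that can be split in the same way along every vector of a ball.

\begin{lem}\label{L-KERNEL}
For every $d\geq1$, there are a constant $c$ and a positive probability density $\eta$ on $\dR^d$, with finite first moment, having the following property. For every $\zeta\in\dR^d$ with $\|\zeta\|\leq2$, one can write $\eta=\eta_\zeta^++\eta_\zeta^-$, where $\eta_\zeta^\pm$ are continuous, have integral $1/2$, and satisfy
\begin{equation}\label{KERBOUND}
\eta_\zeta^\pm\geq\eta/4,\qquad|\eta_\zeta^\pm-\eta_{\zeta'}^\pm|\leq c\|\zeta-\zeta'\|\,\eta,
\end{equation}
as well as
\begin{equation}\label{SPLIT}
\int_0^1\eta(u-s\zeta)\,ds=\eta_\zeta^+(u)+\eta_\zeta^-(u-\zeta)\qquad\text{for all }u\in\dR^d.
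\end{equation}
\end{lem}

\begin{proof}
After a dilation, it is enough to treat $\|\zeta\|\leq\varepsilon$ for some $\varepsilon>0$. Write $\hat f(\omega)=\int e^{\mathrm{i}\langle\omega,u\rangle}f(u)\,du$. Take a non-zero real Schwartz function whose Fourier transform is supported in the ball of radius $1/2$. Convolve its square with $(1+\|u\|)^{-d-2}$, and normalize the result into a probability density $\eta$. Then $\eta$ is positive, bounded and continuous, it has a finite first moment, and $\hat\eta$ is supported in the unit ball. Furthermore,
\begin{equation}\label{PEETRE}
\eta(u-u')\leq(1+\|u'\|)^{d+2}\,\eta(u),
\end{equation}
because this inequality holds for $(1+\|u\|)^{-d-2}$. The function
$$
\tau(s)=\frac1{\mathrm{i}s}-\frac1{e^{\mathrm{i}s}-1}
$$
is smooth on $(-2\pi,2\pi)$, with $\tau(0)=1/2$ and $\tau(-s)=\overline{\tau(s)}$. It satisfies
\begin{equation}\label{TAU}
\int_0^1e^{\mathrm{i}st}\,dt=1-\tau(s)+e^{\mathrm{i}s}\tau(s).
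\end{equation}
Let $\beta$ be a smooth, real and even function, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $\|\zeta\|\leq1$, let $\chi_\zeta$ be the real Schwartz function with Fourier transform $(\tau(\langle\omega,\zeta\rangle)-1/2)\beta(\omega)$. Then $\int\chi_\zeta=0$ and $\chi_0=0$. Since this Fourier transform is smooth in $(\omega,\zeta)$ and has fixed compact support, $\zeta\mapsto\chi_\zeta$ is Lipschitz for every Schwartz seminorm. By \eqref{PEETRE},
$$
|(\chi_\zeta-\chi_{\zeta'})*\eta|\leq\eta\int|\chi_\zeta-\chi_{\zeta'}|(u)\,(1+\|u\|)^{d+2}\,du\leq c\|\zeta-\zeta'\|\,\eta.
$$
Set $\eta_\zeta^-=\eta/2+\chi_\zeta*\eta$ and $\eta_\zeta^+=\eta/2-\chi_\zeta*\eta$. Both have integral $1/2$, and \eqref{KERBOUND} holds on the ball of radius $\varepsilon=\min(1,1/(4c))$. Finally, the Fourier transform of $\eta_\zeta^-$ is $\tau(\langle\omega,\zeta\rangle)\hat\eta(\omega)$. By \eqref{TAU}, the two sides of \eqref{SPLIT} therefore have the same Fourier transform.
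\end{proof}

\section{Proof of Theorem \ref{T-TUBE}}\label{sec3}

In this section and the next two, $C$ denotes a constant that depends only on the scheme and may change from line to line. We first shift the lattice into the region where $\pi$ is positive. Such shifts are a familiar device for vanishing rates; see \cite{SW05}. Let $v$ be as in (A3), and take $o=\lambda v$ with $\lambda$ so large that
$$
o_i+u_i\geq1\qquad\text{and}\qquad\ell_i(o+u)\geq|c_i|+1\qquad\text{for all }i\text{ and all }u\in[-1,2]^d.
$$
Let $x$ be accessible and $y=x+o+u$ with $u\in[-1,2]^d$. By (A1) we have $\ell_i(x)\geq-|c_i|$, so that $y/|y|\in D^+$ and $\ell_i(y)\geq\ell_i(x)+c_i$. If $x\neq0$, then $|y|/|x|\leq1+C/|x|$, and the distance between $y/|y|$ and $x/|x|$ is at most $C/|x|$. As $\log h_i$ is Lipschitz, (A1) gives
\begin{equation}\label{COMPARE}
p_i(x)\leq\exp\Big(\frac{C}{|x|+1}\Big)\pi_i(x+o+u)\qquad\text{for all }u\in[-1,2]^d.
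\end{equation}
This also holds for $x=0$, by compactness.

Call a trajectory $(x_0,\ldots,x_n)$ \emph{good} if it is admissible and $x_j\in B_j$ for $1\leq j\leq n$. We may assume that a good trajectory exists. Let $\cX$ be the set of states that lie on a good trajectory, and put
$$
\Omega=\bigcup_{x\in\cX}\big(x+o+(-1,2)^d\big),\qquad T=|o|+2d.
$$
The set $\Omega$ is open, it contains $Q_x$ for all $x\in\cX$, and $\pi$ is continuous and positive on it. For $y\in\Omega$, define
$$
\psi(y)=\inf\big\{\cA(\gamma):\gamma\in\Gamma_{|y|},\ \gamma(|y|)=y,\ \gamma(t)\in\Omega\text{ whenever }T\leq t\leq|y|\big\}.
$$
This non-negative function is finite. Indeed, one can reach $x+o+u$ by going straight to $o+u$ and then following the translate by $o+u$ of a good trajectory through $x$. Straight paths also show that $\psi\leq C$ on $Q_0$, where $C$ does not depend on $n$ or on the sets $B_j$. Moreover, a path in the definition of $\psi(y)$ can be continued along any segment $[y,y+sq]\subset\Omega$ with $q\in\Delta$. Hence $\psi$ is a subsolution.

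We claim that $\psi\geq S$ on $Q_k$ for every $k\in\cX$ with $|k|=n$, provided that the constant in the definition of $S$ is at least $2T$. Let $\gamma$ be a path in the definition of $\psi(y)$, with $y\in Q_k$. Since $|y|\geq n$, the restriction of $\gamma$ to $[0,n]$ belongs to $\Gamma_n$, and its action is at most $\cA(\gamma)$. Let $1\leq j\leq n$. If $j<T$, then $|\gamma(j)-x_j|\leq2j\leq2T$ for any good trajectory. If $j\geq T$, then $|\gamma(j)-x_l|\leq T$ for some good trajectory and some index $l$. As $|\gamma(j)|=j$, we get $|x_l-x_j|=|l-j|\leq T$. In both cases $\dist(\gamma(j),B_j)\leq2T$, which proves the claim.

By \eqref{COMPARE}, Lemma \ref{L-KEY} applies with $\delta_j=C/(j+1)$. There are at most $(n+1)^{d-1}$ states $k$ with $|k|=n$. Therefore \eqref{KEY} and the Cauchy-Schwarz inequality lead to
$$
\dP\big(N_j\in B_j\text{ for }1\leq j\leq n\big)\leq2(n+1)^{(d-1)/2}\exp\big(C(1+\log n)-S\big),
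$$
and Theorem \ref{T-TUBE} is proved.

\section{Proof of Theorem \ref{T-CI} and Corollary \ref{C-EP}}\label{sec4}

\subsection{The large deviation principle}

The set $\Gamma_1$ is compact for the uniform topology. For $\gamma\in\Gamma_1$, the action is the relative entropy of $\dot\gamma_i(t)\,dt$ with respect to $\pi_i(\gamma(t))\,dt$, seen as probability measures on $[0,1]\times\{1,\ldots,d\}$. Both measures depend continuously on $\gamma$ for the weak topology, so $\cA$ is lower semicontinuous \cite[Lemma 1.4.3]{DE97}. It follows that $I$ is a good rate function. Theorem \ref{T-TUBE}, with $B_n=nA$ and $B_j=\dR^d$ for $j<n$, gives for every set $A$
\begin{equation}\label{ENLARGED}
\dP\Big(\frac{N_n}{n}\in A\Big)\leq Cn^\kappa\exp\Big(-n\inf\Big\{I(y):\dist(y,A)\leq\frac Cn\Big\}\Big).
\end{equation}
If $A$ is closed, the infimum converges to $I(A)$, and the large deviation upper bound follows.

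The lower bound is obtained by the usual change of measure. Let $O$ be open, and let $\gamma\in\Gamma_1$ have finite action and satisfy $\gamma(1)\in O$. For $\delta\in(0,1)$, define $\gamma_\delta\in\Gamma_1$ by $\gamma_\delta(t)=tv$ for $t\leq\delta$, and $\gamma_\delta(\delta+s)=\delta v+\gamma(s)$ for $0<s\leq1-\delta$. Then
$$
\pi_i(\gamma_\delta(\delta+s))\geq\frac{s}{s+\delta}\exp\Big(-\frac{C\delta}{s+\delta}\Big)\pi_i(\gamma(s)).
$$
Hence $\limsup_{\delta\to0}\cA(\gamma_\delta)\leq\cA(\gamma)$, and $\gamma_\delta(1)\in O$ for small $\delta$. In addition, for fixed $\delta$, the points $\gamma_\delta(t)/t$ stay in a compact subset of $D^+$.

Let $\dQ_n$ be the law of the walk that follows $(x_j^*)$ up to time $l=\lfloor\delta n\rfloor$ and then makes independent steps, step $j+1$ having law $q_{j+1}=n\big(\gamma_\delta(\frac{j+1}n)-\gamma_\delta(\frac jn)\big)$. By Kolmogorov's inequality, $\max_{j\leq n}|N_j/n-\gamma_\delta(j/n)|$ tends to $0$ in $\dQ_n$-probability. By (A1) and induction on $j$, with $\dQ_n$-probability tending to one, the trajectory is admissible and
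$$
\log p_i(N_j)=\log\pi_i(\gamma_\delta(j/n))+o(1)\qquad\text{uniformly in }i\text{ and }l\leq j<n.
$$
Since $p_i(x_j^*)\to\pi_i(v)>0$, the first $l$ steps have $\dP$-probability at least $e^{-C\delta n}$ for large $n$. The sums $\sum_iq_i\log^2q_i$ are bounded on $\Delta$. Thus Chebyshev's inequality shows that, in $\dQ_n$-probability, the logarithm of the likelihood ratio of $\dQ_n$ to $\dP$ is at most
$$
C\delta n+\sum_{j=l}^{n-1}H\big(q_{j+1}\mid\pi(\gamma_\delta(j/n))\big)+o(n)\leq n\big(C\delta+\cA(\gamma_\delta)\big)+o(n),
$$
where the last step uses the convexity of $H(\cdot\mid\pi)$. As $\dQ_n(N_n/n\in O)\to1$, we find that
$$
\liminf_{n\to\infty}\frac1n\log\dP(N_n/n\in O)\geq-C\delta-\cA(\gamma_\delta).
$$
Letting $\delta\to0$ and optimizing over $\gamma$ gives the lower bound.

\subsection{The concentration inequality}

The set $D^+$ is dense in $D$, as one sees by taking convex combinations with $v$. Hence $A$ contains a closed ball of some radius $R>0$ centered at a point $y^*\in D^+$. On $\Delta\times D$, the function
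$$
(q,z)\longmapsto H(q\mid\pi(z))=\sum_iq_i\log\frac{q_i}{\ell_i(z)}-\sum_iq_i\log h_i(z)
$$
is the sum of a jointly convex function and a bounded Lipschitz function. It is finite at $(y^*,y^*)$. Replacing a path $\gamma(t)$ by $(1-\varepsilon)\gamma(t)+\varepsilon ty^*$, we obtain a constant $C^*$ such that
\begin{equation}\label{MIX}
I\big((1-\varepsilon)y+\varepsilon y^*\big)\leq I(y)+C^*\varepsilon\qquad\text{for all }y\in D\text{ and }\varepsilon\in[0,1].
\end{equation}
Let $y\in D$ satisfy $\dist(y,A)\leq C/n$, and write $y=y'+u$ with $y'\in A$ and $|u|\leq2C/n$. Suppose that $\varepsilon=2C/(Rn)\leq1$. By convexity,
$$
(1-\varepsilon)y+\varepsilon y^*=(1-\varepsilon)y'+\varepsilon\Big(y^*+\frac{1-\varepsilon}{\varepsilon}u\Big)\in A.
$$
Then \eqref{MIX} gives $nI(y)\geq nI(A)-2CC^*/R$, and \eqref{CI} follows from \eqref{ENLARGED}. The finitely many remaining values of $n$ are absorbed in $C_A$, since $I(A)\leq I(y^*)<\infty$.

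Finally, for $y\in A$ and $0<\varepsilon\leq1$, the point $(1-\varepsilon)y+\varepsilon y^*$ is interior to $A$. By \eqref{MIX}, $I$ has the same infimum over $A$ and over its interior. Together with the lower bound and \eqref{CI}, this gives the announced limit, and Theorem \ref{T-CI} is proved.

\subsection{The case of weighted restaurants}

Choose $r'\geq r$ and $a>0$ such that $w_s=w_{r'+1}+a(s-r'-1)$ for all $s>r'$. We use $r'+2$ moves, indexed from $0$. Move $0$ opens a table, move $s\in\{1,\ldots,r'\}$ joins a table of size $s$, and move $r'+1$ joins a larger table. In state $x$, the coordinate $x_s$ is the number of tables of size greater than $s$, for $0\leq s\leq r'$. Therefore $K_n=x_0$ and $K_{s,n}=x_{s-1}-x_s$, so that $V_n$ is a linear image of $N_n/n$. Put
$$
\ell_0(x)=\alpha x_0,\qquad\ell_s(x)=w_s(x_{s-1}-x_s)\quad(1\leq s\leq r'),\qquad\ell_{r'+1}(x)=w_{r'+1}x_{r'}+ax_{r'+1}.
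$$
Let $c_0=\theta$, let $c_s=0$ for $s\geq1$, and let $W=\sum_s\ell_s$. Every accessible $x\neq0$ satisfies $x/|x|\in D$ and
$$
p_s(x)=\frac{\ell_s(x)+c_s}{W(x)+\theta}.
$$
The forms $\ell_s$ vanish simultaneously only at $0$, so $\min_DW>0$. Hence (A1) and (A2) hold with $h_s=1/\max(W,\min_DW)$. For (A3), fill successively tables of sizes $1,2,\ldots,r'+2$, and repeat this forever. The limiting frequencies are proportional to $(r'+2,r'+1,\ldots,1)$, and they belong to $D^+$. The scheme is thus regular, and the large deviation principle for $V_n$ follows by contraction.

Every point $(k,k_1,\ldots,k_r)$ of $P_r$ is the image of a point $y$ of $D$. Indeed, take $y_s=k-k_1-\cdots-k_s$ for $0\leq s\leq r$, take $y_s=0$ for $r<s\leq r'$, and put the remaining mass on $y_{r'+1}$. The preimage of $A$ is therefore a convex set whose interior meets $D$, and Theorem \ref{T-CI} applies to it. For the two events in the statement, use the points of $P_r$ with $k=k_1=1$ and with $k=k_r=1/r$. This proves Corollary \ref{C-EP}.

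\section{Proof of Theorem \ref{T-TYPES}}\label{sec5}

\subsection{The upper bound}

Let $\omega(s)=s\log(2e/s)$, which is concave and increasing on $[0,2]$. In view of \eqref{ENLARGED} with $A=\{k/n\}$, the bound \eqref{TYPESUP} will follow from
\begin{equation}\label{MODULUS}
I(y)\leq I(y')+C\omega(|y-y'|)\qquad\text{for all }y,y'\in\Delta.
\end{equation}
Let $\varepsilon=|y-y'|>0$. Put $r_i=(y_i'-y_i)^+/y_i'$, with $r_i=0$ if $y_i'=0$, and $s_i=2(y_i-y_i')^+/\varepsilon$. If $\gamma\in\Gamma_1$ ends at $y'$, then
$$
\tilde\gamma_i=(1-r_i)\gamma_i+s_i\sum_jr_j\gamma_j
$$
defines a path of $\Gamma_1$ that ends at $y$, and $\int_0^1|\dot{\tilde\gamma}-\dot\gamma|\,dt\leq2\sum_jr_jy_j'=\varepsilon$. The function $\sum_iq_i\log q_i$ has modulus of continuity $d\omega$ on $\Delta$. By Jensen's inequality, its contribution to the action changes by at most $d\omega(\varepsilon)$. Since $\log\pi$ is bounded and Lipschitz, the rest of the action changes by at most
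$$
C\varepsilon+C\int_0^1\min(2,\varepsilon/t)\,dt\leq C\omega(\varepsilon).
$$
This proves \eqref{MODULUS}.

\subsection{The lower bound}

Let $\phi=(\log\pi_1,\ldots,\log\pi_d)$, which is now of class $C^2$ on $\Delta$. For $q=(q_1,\ldots,q_n)\in\Delta^n$, set $\bar q_j=(q_1+\cdots+q_j)/j$ and
$$
\Phi(q)=\sum_{j=1}^{n-1}\langle q_{j+1},\phi(\bar q_j)\rangle,\qquad\Psi(q)=\Phi(q)-\sum_{j,i}q_{ji}\log q_{ji}.
$$
Any sequence of steps $\xi\in\{e_1,\ldots,e_d\}^n$ has probability
\begin{equation}\label{PATHPROB}
\dP(\xi)\geq(n+1)^{-C}\exp(\Phi(\xi)).
\end{equation}
Let $\Pi=\{q\in\Delta^n:\sum_jq_j=k\}$. If $\gamma\in\Gamma_n$ ends at $k$, then its increments $\gamma(j)-\gamma(j-1)$ form a point of $\Pi$. The entropy is concave, and $|\gamma(t)/t-\gamma(j)/j|\leq2/j$ for $t\in[j,j+1]$. Consequently,
\begin{equation}\label{DISCRETE}
\max_\Pi\Psi\geq-nI(k/n)-C\log(n+1).
\end{equation}

From now on, $q$ is a maximizer. We have $q_{ji}>0$ whenever $k_i>0$, since otherwise $\Psi$ would increase with infinite slope in the direction of $(k/n,\ldots,k/n)$. Hence the derivative of $\Psi$ at $q$ vanishes along $\xi-q$ for every $\xi\in\Pi$. Let $\dQ$ be the law of independent steps $\xi_j$ with means $q_j$. For every sequence of steps $\xi\in\Pi$, the vanishing of this derivative reads
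\begin{equation}\label{TILT}
\Phi(\xi)-\log\dQ(\xi)=\Psi(q)+R(\xi),\qquad\text{where}\quad R(\xi)=\Phi(\xi)-\Phi(q)-\langle\nabla\Phi(q),\xi-q\rangle.
\end{equation}

We need two estimates under $\dQ$. For the first, consider the $n\times n$ matrix that contains $k_i$ copies of the column $(q_{ji}/k_i)_{j\leq n}$, for each $i$ with $k_i>0$. It is doubly stochastic, and its permanent equals $\dQ(\xi\in\Pi)\prod_ik_i!/k_i^{k_i}$. By the theorem of Egorychev and Falikman \cite{Ego81,Fal81}, the permanent of a doubly stochastic $n\times n$ matrix is at least $n!/n^n$. Using also the classical bound on multinomial coefficients \cite[Lemma 2.1.8]{DZ98}, we get
\begin{equation}\label{VDW}
\dQ(\xi\in\Pi)\geq\frac{n!}{\prod_ik_i!}\prod_i\Big(\frac{k_i}{n}\Big)^{k_i}\geq(n+1)^{-d}.
\end{equation}

The second estimate is that, for some $\lambda>0$ depending only on $\pi$,
\begin{equation}\label{NEGMOM}
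\dE_\dQ\big[e^{-\lambda R}\big]\leq(en)^{d/16}.
\end{equation}
To prove it, let $Y_j=\bar\xi_j-\bar q_j$ and $V=\sum_{j<n}\|Y_j\|^2$. Taylor's formula gives $R\geq M-CV$, where
$$
M=\sum_{j=1}^{n-1}\big\langle\xi_{j+1}-q_{j+1},\,\phi(\bar\xi_j)-\phi(\bar q_j)\big\rangle.
$$
The terms of $M$ are martingale differences, bounded by $C\|Y_j\|$. Hence Hoeffding's lemma gives $\dE_\dQ[\exp(-2\lambda M-C\lambda^2V)]\leq1$. By the Cauchy-Schwarz inequality, $\dE_\dQ[e^{-\lambda R}]^2\leq\dE_\dQ[e^{V/8}]$ if $\lambda$ is small enough.

Now $V=\|K(\xi-q)\|^2$, where $K$ is the matrix that takes running means. Hardy's inequality shows that $K$ has operator norm at most $2$, while $\operatorname{tr}(KK^\top)=d\sum_{j<n}1/j$. Moreover, $\dE_\dQ[e^{\langle u,\xi-q\rangle}]\leq e^{\|u\|^2/4}$ for all $u\in\dR^{nd}$, again by Hoeffding's lemma. As in \cite{HKZ12}, we introduce an independent standard Gaussian vector $G$, and we find that
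$$
\dE_\dQ\big[e^{V/8}\big]=\dE\big[e^{\langle K^\top G,\xi-q\rangle/2}\big]\leq\dE\big[e^{\|K^\top G\|^2/16}\big]=\det\Big(\mathrm{Id}-\frac{KK^\top}{8}\Big)^{-1/2}\leq e^{\operatorname{tr}(KK^\top)/8}.
$$
The last step uses $(1-s)^{-1/2}\leq e^s$ on $[0,1/2]$. This proves \eqref{NEGMOM}.

Finally, Jensen's inequality under $\dQ(\,\cdot\mid\xi\in\Pi)$, together with \eqref{VDW} and \eqref{NEGMOM}, gives
$$
\dE_\dQ\big[e^R\,\mathbf{1}_{\{\xi\in\Pi\}}\big]\geq\dQ(\xi\in\Pi)^{1+1/\lambda}\,\dE_\dQ\big[e^{-\lambda R}\big]^{-1/\lambda}\geq(n+1)^{-C}.
$$
By \eqref{PATHPROB} and \eqref{TILT}, we deduce that $\dP(N_n=k)\geq(n+1)^{-C}e^{\Psi(q)}$. Then \eqref{DISCRETE} yields \eqref{TYPESLOW}, and Theorem \ref{T-TYPES} is proved.

\section{Proof of Theorem \ref{T-REC}}\label{sec6}

In this section, $c$ denotes a constant that depends only on $m$ and $L$, and $M_1=(M+L)e^L$. We write $H(\nu\mid\mu_x)$ for the relative entropy of a probability measure $\nu$ on $E$. If it is finite for one $x$, then it is an $L$-Lipschitz function of $x$.

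\subsection{A Lipschitz subsolution}

A \emph{control} is a piecewise constant family $(\nu_t)$ of probability measures with finite relative entropy. For $s\in[0,1]$ and $x\in\dR^m$, let
$$
U(s,x)=\sup_{(\nu_t)}\Big\{F(\gamma(s))-\int_0^sH(\nu_t\mid\mu_{\gamma(t)})\,dt\Big\},
$$
where $\gamma(0)=x$ and $\dot\gamma(t)=\int\sigma(\gamma(t),z)\,\nu_t(dz)$. Clearly $U(0,\cdot)=F$. The entropy inequality gives $H(\nu_t\mid\mu_{\gamma(t)})\geq\Lambda^*(\gamma(t),\dot\gamma(t))$, so that
\begin{equation}\label{VALUE}
U(1,x_0)\leq\sup_y\{F(y)-J(y)\}.
\end{equation}

Using the same control from two starting points, we see from Gronwall's lemma that $U$ is $M_1$-Lipschitz in $x$. Shortening a control by a time $h$ lowers the payoff by at most $Mh$. Extending it for a time $h$ by the constant value $\mu_{\gamma(s)}$ lowers the payoff by at most $(M+L)h$. Hence $U$ is also $M_1$-Lipschitz in $s$. In particular, $F(X_n)\leq F(x_0)+M\leq U(1,x_0)+2M_1$, which proves \eqref{LAPLACE} when $n<2L$. We assume from now on that $n\geq2L$.

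Starting with a constant control $\nu$ during a time $h<s$ gives
$$
U(s,x)\geq U(s-h,\gamma(h))-\int_0^hH(\nu\mid\mu_{\gamma(t)})\,dt.
$$
At a point of differentiability of $U$, take $\nu(dz)$ proportional to $e^{\langle\nabla_xU,\sigma(x,z)\rangle}\mu_x(dz)$ and let $h\to0$. We obtain
\begin{equation}\label{HJU}
\Lambda(x,\nabla_xU)\leq\partial_sU.
\end{equation}
Extend $U$ to all $s\in\dR$ by $U(s,x)=U(\bar s,x)+M_1(s-\bar s)$, where $\bar s$ is the point of $[0,1]$ closest to $s$. Since $\Lambda(x,\lambda)\leq\|\lambda\|$, the inequality \eqref{HJU} holds almost everywhere in $\dR^{1+m}$.

For $y=(t,x)\in\dR^{1+m}$, set
$$
\psi(y)=nU\Big(1-\frac tn,\frac xn\Big),\qquad\zeta(y,z)=\Big(1,\sigma\Big(\frac xn,z\Big)\Big),\qquad r(y,z)=\rho\Big(\frac xn,z\Big),
$$
and $g(y,z)=r(y,z)\exp\langle\nabla\psi(y),\zeta(y,z)\rangle$. The function $\psi$ is $2M_1$-Lipschitz, and \eqref{HJU} states that $\int g(y,z)\,\mu(dz)\leq1$ for almost every $y$.

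\subsection{The $L^2$ estimate}

Apply Lemma \ref{L-KERNEL} in dimension $1+m$. Define $\bar\psi(y)=\int\psi(y+u)\eta(u)\,du$, so that $|\bar\psi-\psi|\leq cM_1$, and
$$
a(y,z)=\int g(y+u,z)\,\eta^+_{\zeta(y,z)}(u)\,du,\qquad b(y,z)=\int g(y+u,z)\,\eta^-_{\zeta(y,z)}(u)\,du.
$$
Denote by $a(y)$ and $b(y)$ their integrals with respect to $\mu(dz)$. Since $\eta^+_\zeta+\eta^-_\zeta=\eta$ for every $\zeta$, we have $a(y)+b(y)\leq1$.

Fix $y$ and $z$, and write $\zeta=\zeta(y,z)$ and $y'=y+\zeta$. It follows from \eqref{SPLIT} that
$$
\bar\psi(y')-\bar\psi(y)=\int\langle\nabla\psi(y+u),\zeta\rangle\,\eta_\zeta^+(u)\,du+\int\langle\nabla\psi(y'+u),\zeta\rangle\,\eta_\zeta^-(u)\,du.
$$
For almost every $y''$, the Lipschitz assumptions give
$$
\log r(y,z)+\langle\nabla\psi(y''),\zeta\rangle\leq\log g(y'',z)+\frac{L(1+2M_1)}{n}\|y''-y\|.
$$
In addition, $\|\zeta-\zeta(y',z)\|\leq L/n$, so \eqref{KERBOUND} yields $\eta_\zeta^-\leq(1+c/n)\,\eta^-_{\zeta(y',z)}$. We apply Jensen's inequality to the probability densities $2\eta_\zeta^\pm$, and we use the first moment of $\eta$. With $\delta=c(1+M)/n$, this gives the analogue of \eqref{STEP}:
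\begin{equation}\label{STEP2}
T(y,z):=r(y,z)\,e^{\bar\psi(y')-\bar\psi(y)}\leq2e^{\delta}\sqrt{a(y,z)\,b(y',z)}.
\end{equation}

Let $f_n$ be the indicator function of the closed ball of center $nx_0$ and radius $n+1$. For $j<n$, writing $x'=x+\sigma(x/n,z)$, define
$$
f_j(x)=\int T((j,x),z)\,f_{j+1}(x')\,\mu(dz).
$$
By \eqref{STEP2} and the Cauchy-Schwarz inequality,
\begin{equation}\label{CS2}
f_j(x)^2\leq4e^{2\delta}a(j,x)\int b((j+1,x'),z)\,f_{j+1}(x')^2\,\mu(dz).
\end{equation}
For fixed $z$, the map $x\mapsto x'$ has an inverse with Lipschitz constant $(1-L/n)^{-1}$. Hence $\int f(x')\,dx\leq e^{c/n}\int f(x)\,dx$ for every measurable $f\geq0$. Set $E_j=\int b(j,x)f_j(x)^2\,dx$. Since $4a(y)b(y)\leq1$, we deduce from \eqref{CS2} that
$$
E_j\leq e^{2\delta+c/n}E_{j+1},\qquad\int f_0^2\leq4e^{2\delta+c/n}E_1,\qquad E_n\leq\int f_n^2\leq cn^m.
$$
Therefore $\int f_0^2\leq e^{c(1+M)}n^m$. In particular, there is a point $u$ with $\|u\|\leq1$ such that $f_0(nx_0+u)\leq e^{c(1+M)}n^{m/2}$.

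Let $(X_j')$ be the recursion \eqref{REC} started from $x_0+u/n$. As $f_n(nX_n')=1$,
$$
f_0(nx_0+u)=\dE\big[\exp\big(\bar\psi(n,nX_n')-\bar\psi(0,nx_0+u)\big)\big].
$$
We have $\psi(n,nx)=nF(x)$ and $\psi(0,nx_0+u)\leq nU(1,x_0)+M_1$, and so
\begin{equation}\label{SHIFTED}
\dE\big[\exp(nF(X_n'))\big]\leq e^{c(1+M)}n^{m/2}\exp(nU(1,x_0)).
\end{equation}
It remains to move the starting point back to $x_0$. If $(x_j)$ is the trajectory driven by $(z_j)$, then
$$
\dE\big[\exp(nF(X_n))\big]=\int_{E^n}e^{nF(x_n)}\prod_{j=0}^{n-1}\rho(x_j,z_{j+1})\,\mu(dz_1)\cdots\mu(dz_n).
$$
Replacing $x_0$ by $x_0+u/n$ moves each $x_j$ by at most $e^L/n$, and hence changes the integrand by a factor at most $e^{M_1}$. Together with \eqref{VALUE} and \eqref{SHIFTED}, this proves \eqref{LAPLACE}.

\subsection{Optimality of the exponent}

Take $x_0=0$, $\rho=1$ and $\sigma(x,z)=z$, with $\mu$ uniform on $\{-m^{-1/2},m^{-1/2}\}^m$. Then $J$ is Cram\'er's rate function. It is smooth inside the cube spanned by the steps, and it is at least $\log2$ elsewhere. Hence $F=\min(J,1/2)$ is Lipschitz, and $\sup(F-J)=0$. The number of possible values $y$ of $X_n$ with $J(y)\leq1/2$ is of order $n^m$. By Stirling's formula, each of them has probability of order $n^{-m/2}e^{-nJ(y)}$, uniformly in $y$. Therefore $\dE[\exp(nF(X_n))]$ is at least a positive constant times $n^{m/2}$, and Theorem \ref{T-REC} is proved.

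\section{Concluding remarks}\label{sec7}

The form of the inequality of Bercu and Favaro is not tied to the Mittag-Leffler function or to exchangeability. For regular urn schemes and for Lipschitz recursions with bounded increments, it follows from the Hamilton-Jacobi inequality satisfied by the minimal action. No information on the minimizing paths is required.

Several questions remain. We have not optimized the exponent $\kappa$ in Theorems \ref{T-TUBE}, \ref{T-CI} and \ref{T-TYPES}. It must depend on the scheme, since the exact power of $n$ for the tail of $K_n$ is $\theta/\alpha-\theta-1/2$ by \cite{PZ25}. We also do not know whether a lower bound with a polynomial prefactor accompanies \eqref{CI} for all regular schemes with smooth factors $h_i$.

Our constants grow with the number of moves, so that Corollary \ref{C-EP} concerns finitely many block sizes. On the other hand, the constant in Lemma \ref{L-KEY} does not depend on the dimension, which may help to treat a number of block sizes that grows with $n$. Unbounded increments and self-interacting Markov chains are not covered either, and both seem to need a new version of the splitting \eqref{SPLIT}.

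\end{document}
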